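\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cp}{\mathsf{Cap}}
\allowdisplaybreaks

\begin{document}
\title{\textbf{The Optimal Exponent of Data Comparisons\\ in Bee Identification for DNA Strands}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In data-driven bee identification, $M$ DNA strands with known addresses of length $n$ are each read exactly $N$ times. The reads must be sorted using their noisy addresses and few comparisons of their data parts. Singhvi et al.\ (2023) gave upper bounds on the number of comparisons for uncoded addresses over the binary erasure channel. We determine its optimal exponent over all adaptive algorithms, in the model where the data are accessed only by asking whether two reads share a strand.

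Let $N\to\infty$ with $\log N=o(n)$. For every discrete memoryless channel with distinct rows and every address code, the optimum is $M^2 2^{-\min\{J,S\}+o(n)}$. Here $J$ is a R\'enyi information of order $2/3$ between an address and a read, and $S$ measures the information shared by two reads. For uncoded binary addresses and erasure probability $p$, this is $M^{1+2p-p^2+o(1)}$. For the erasure channel we also find the best exponent at every address rate.

The problem has a computational cutoff rate, equal to the R\'enyi capacity of order $2/3$. For any $2\le N\le 2^{o(n)}$, some codes need only $M^{1+o(1)}$ comparisons at each lower rate, and none do at any higher rate. With a regularized capacity, this also holds under independent deletions, substitutions and bounded insertions, if the end of the address in each read is known.
\end{abstract}

\section{Introduction}
A DNA storage system writes a file onto many short molecules, called \emph{strands}, and keeps them in an unordered pool~\cite{Church,SH}. Sequencing returns several noisy copies of each strand, called \emph{reads}. Each strand begins with an address that records its place in the file. Since addresses are read with errors too, the receiver must work out which reads belong together before it can decode.

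One approach is to cluster the reads by comparing them~\cite{Organick,Rashtchian}, which in its plain form takes quadratically many comparisons of long strings. Another is bee identification~\cite{TTV,KVY}, adapted to DNA storage in~\cite{Chrisnata}. It uses only the addresses and makes no comparisons, but it needs them to be well protected.

In~\cite{SBKY}, Singhvi, Boruchovsky, Kiah and Yaakobi proposed using the addresses to decide which data parts to compare. They asked for algorithms that compare only a small fraction $\kappa$ of all pairs. For uncoded addresses of length $n$ and erasure probability $p$, they obtained $\kappa\le((1+2p-p^2)/2)^n$ and a refinement of it. With exponentially many reads per strand, they obtained $\kappa\le((1+p)/2)^n$. An upper bound for deletions followed in~\cite{SGB}. Neither work gives a lower bound for general algorithms or determines how much is gained by coding the addresses.

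Related work considers different models. Without side information, learning a matching of size $M$ takes $\Theta(M^2)$ pair queries~\cite{MSZ}. Mazumdar and Saha~\cite{MS} allow side information, given as similarity scores that are independent across pairs once the clusters are fixed. Scores computed from addresses are not independent in this way. The error probability of optimal read clustering is studied in~\cite{CW}.

In this work, we prove matching upper and lower bounds. There are $M$ strands, each read exactly $N$ times, and the data are accessed only through error-free yes/no comparisons. Results 1, 2 and 4 below assume $N\to\infty$ and $\log N=o(n)$. This includes the regime $N=\Theta(n)$ in which~\cite{SBKY} identifies uncoded addresses.
\begin{enumerate}
\item Theorem~\ref{thm:main} gives the optimal exponent for \emph{every} address code over every discrete memoryless channel with distinct rows. Under insertions and deletions, it covers codes with exponentially small maximal error probability.
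\item For uncoded addresses over those discrete memoryless channels, Theorem~\ref{thm:uncoded} gives a single-letter formula. For binary erasures, the optimal fraction is $\kappa=2^{-n(1-p)^2+o(n)}$.
\item For any finite channel and any fixed $N\ge2$, Theorem~\ref{thm:oneshot} gives the cost of the best assignment of addresses, with repetitions allowed, up to a polylogarithmic factor. It implies that near-linear cost is possible below the R\'enyi capacity of order $2/3$ and impossible above it.
\item Theorem~\ref{thm:trade} gives the whole trade-off between address rate and comparisons for the binary erasure channel, and for symmetric channels that satisfy an explicit inequality. One example is the four-letter channel with $1\%$ substitutions.
\end{enumerate}

The order $2/3$ has an informal explanation. Suppose that a fraction $\delta$ of the reads are so noisy that they carry only $i$ bits about their addresses. After the other reads are sorted, about $\delta M$ reads and $\delta M$ incomplete clusters remain, and matching them costs $(\delta M)^22^{-i}$. Thus $\delta$ enters twice. In sequential decoding it enters once, which gives the classical cutoff rate $E_0(1)$~\cite{Arikan}, where $E_0$ is Gallager's function. Here the cutoff rate is $2E_0(1/2)$.

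\section{Problem Formulation}
Logarithms are in base $2$. Let $|\Sigma|=q$, and let $C\subseteq\Sigma^n$ be a code of $M\ge2$ addresses, one for each strand. Each strand is read $N\ge2$ times independently. A read of $x$ has \emph{origin} $x$ and a \emph{noisy address} drawn from $W(\cdot|x)$. The receiver knows $C$, $W$ and $N$, and sees the $MN$ noisy addresses in uniformly random order. In particular, it knows where the address part of each read ends.

A channel is \emph{symbolwise} if it replaces each symbol $s$ independently by a string drawn from a law $w(\cdot|s)$ on a fixed finite set of strings, and concatenates the results. This allows erasures, substitutions, deletions and bounded insertions. If all the strings have length one, it is a discrete memoryless channel (DMC). A DMC has \emph{distinct rows} if the laws $w(\cdot|s)$ are distinct.

A \emph{data comparison} of two reads tells whether they have the same origin. Algorithms may be adaptive and randomized, and must output the \emph{true partitioning} of the reads by origin. For $0\le\epsilon<1$, let
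\[
T_\epsilon(C)\triangleq M+\inf\E[\text{number of comparisons}],
\]
where the infimum is over algorithms with error probability at most $\epsilon$. The term $M$ is smaller than the input size and simplifies the statements.

\begin{problem}\label{p1}
Given the channel and the code $C$, determine the exponent of $T_\epsilon(C)$.
\end{problem}
\begin{problem}\label{p2}
Given the channel and the rate $R=\frac1n\log M$, minimize this exponent over all codes.
\end{problem}

These problems also govern the identification of the \emph{true permutation}, that is, the origin of every read. The permutation determines the partitioning, so our lower bounds apply to it. Our algorithms find the partitioning without error, after which further comparisons carry no information. Labelling the clusters optimally therefore gives the smallest identification error possible in the model.

Exact comparisons describe data parts of moderate length. Consider a DMC with distinct rows and uniformly random data of length $\beta n$. Two reads agree in a given data position with higher probability when they share a strand. The gap is $\sum_y\mathrm{Var}(w(y|X))>0$, for a uniform symbol $X$. If $\log N=o(n)$ and $\beta$ is a large constant, Hoeffding's inequality shows that thresholding the number of agreements answers all $(MN)^2$ comparisons correctly with probability $1-o(1)$. As in~\cite{SBKY}, we count comparisons and not running time. Methods that hash the data, such as~\cite{Rashtchian}, are outside the model.

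We need three information measures. For a pair $(U,V)$ with law $P$, let
\begin{equation}\label{eq:J}
J(U;V)\triangleq-3\log\max_{a,b}\sum_{u,v}P(u,v)^{2/3}\big(a(u)b(v)\big)^{1/3},
\end{equation}
where $a$ and $b$ range over probability distributions. This is the order-$2/3$ dependence measure of Lapidoth and Pfister~\cite{LP} and Tomamichel and Hayashi~\cite{TH}. It satisfies $0\le J(U;V)\le I(U;V)$ and is additive over independent pairs~\cite[Theorem~1]{LP}.

Let $Y,Y'$ be two independent noisy addresses of a random address $X$. When $X$ has law $Q$ on $C$, put
\begin{equation}\label{eq:f}
f(Q)\triangleq 2H(X)-I(Y;Y')=2H(X|Y)+I(X;Y,Y').
\end{equation}
The two expressions agree because $I(Y;Y')=2I(X;Y)-I(X;Y,Y')$.

\begin{definition}
Let $J(C)\triangleq J(X;Y)$ for $X$ uniform on $C$, and let $S(C)\triangleq2\log M-\max_Qf(Q)$.
\end{definition}

For nonempty $A\subseteq C$, write $P_A$ for the joint law when $X$ is uniform on $A$, and $I_A$ for the resulting $I(Y;Y')$. By definition,
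\begin{equation}\label{eq:IA}
I_A\ge S(C)-2\log(M/|A|).
\end{equation}
Finally, the \emph{R\'enyi capacity of order $2/3$} of a channel $W$ is
\begin{equation}\label{eq:G}
\Gamma(W)\triangleq-2\log\min_\pi\sum_y\Big(\sum_x\pi(x)W(y|x)^{2/3}\Big)^{3/2}=2E_0(1/2).
\end{equation}
It is additive over product channels and is at most the Shannon capacity~\cite{Gallager}.

Section~\ref{sec:lower} proves two lower bounds. Section~\ref{sec:alg} describes an algorithm, and Section~\ref{sec:analysis} shows that it meets them, which answers Problem~\ref{p1}. Section~\ref{sec:uncoded} treats uncoded addresses, and Section~\ref{sec:coded} addresses Problem~\ref{p2}.

\section{Lower Bounds on the Number of Data Comparisons}\label{sec:lower}
Suppose an algorithm has error at most $\epsilon$ and makes $t$ comparisons on average. Stopped after $2t/(1-\epsilon)$ comparisons, it still succeeds with probability at least $(1-\epsilon)/2$. It therefore suffices to show that algorithms with a small fixed budget $T$ succeed with vanishing probability.

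The first lemma bounds the cost of placing the noisiest reads.

\begin{lemma}\label{lem:J}
For every finite channel, every $N\ge2$, and every code whose size $M$ exceeds a constant depending only on $\epsilon$,
\[
T_\epsilon(C)\ge\frac{1-\epsilon}{800}\cdot\frac{M^22^{-J(C)}}{\ln^3(32M)}.
\]
\end{lemma}
\begin{proof}
Put $Z=2^{-J(C)/3}$, $\Delta=\ln(32M)$ and $P=P_C$. Suppose that $T+M\le M^2Z^3/(400\Delta^3)$. In particular, $Z^3\ge1/M$.

Let $a,b$ attain the maximum in \eqref{eq:J}, and let $\xi=(a(X)b(Y)/P(X,Y))^{1/3}$. Then $\E\xi=Z$ and $\E\xi^3\le1$. In the integral $Z=\int_0^\infty\Pr(\xi\ge u)\,du$, the ranges $u<Z/4$ and $u>\sqrt{2/Z}$ each contribute at most $Z/4$. Over the remaining range, $\int du/u=\frac12\ln(32/Z^3)\le\Delta/2$. Hence there is $u\le\sqrt{2/Z}$ such that $\delta\triangleq\Pr(\xi\ge u)$ satisfies
\begin{equation}\label{eq:level}
u\delta\ge Z/\Delta,\qquad\text{and consequently}\qquad M\delta\ge\sqrt{M/2}\,/\Delta .
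\end{equation}
On the set $F=\{(x,y):\xi\ge u\}$ we have $W(y|x)\le Mu^{-3}a(x)b(y)$.

Designate one read of each strand in advance. Call it \emph{hidden} if its origin and noisy address form a pair in $F$. Let $A$ be the set of origins of hidden reads, and let $m=|A|$. Since $m$ is a sum of independent indicators with mean $M\delta$, \eqref{eq:level} gives $m\ge M\delta/2$ with probability $1-o(1)$.

Let $y_1,\dots,y_m$ be the hidden noisy addresses in order of appearance, and let $\sigma:\{1,\dots,m\}\to A$ give their origins. Then
\begin{equation}\label{eq:atom}
\Pr(A,y_1,\dots,y_m,\sigma)\le\frac{(Mu^{-3})^m}{m!}\prod_{x\in A}a(x)\prod_{j=1}^mb(y_j).
\end{equation}
Let $\omega$ consist of the algorithm's coins and the positions, origins and noisy addresses of all other reads. Given $A$, it is independent of $(y_1,\dots,y_m,\sigma)$.

Fix $A$, $\omega$ and $y_1,\dots,y_m$. Each comparison either has a known answer or tests whether $\sigma(j)=x$ for some $j$ and $x$. The whole run is thus determined by the times at which a hidden read receives its first positive answer. There are at most $m$ such times, so the number of possible outputs is at most
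\[
\sum_{i\le m}\binom Ti\le\binom{T+m}{m}\le\Big(\frac{e(T+M)}m\Big)^m .
\]
Since $N\ge2$, each output is correct for at most one $\sigma$. Sum \eqref{eq:atom} over these $\sigma$, over the $y_j$, and over $A$, using $\sum_{|A|=m}\prod_{x\in A}a(x)\le1/m!$ and $m!\ge(m/e)^m$. This gives
\[
\Pr(\text{success},\,|A|=m)\le\Big(\frac{e^3(T+M)M}{u^3m^3}\Big)^m .
\]
For $m\ge M\delta/2$, the base is at most $8e^3/400<1/2$ by \eqref{eq:level}. So the success probability tends to zero as $M\to\infty$, uniformly in all other parameters.
\end{proof}

The second lower bound concerns the cost of finding a first matching pair in each strand. We prepare it with two lemmas. The first follows the method of~\cite{PW}, which derives continuity of entropy from a coupling. It uses Marton's inequality~\cite{Marton}: if $P$ is a product law on $n$ coordinates, then any law $\tilde P$ can be coupled with $P$ so that the expected number of differing coordinates is at most $\sqrt{nD(\tilde P\|P)}$.

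\begin{lemma}\label{lem:stable}
Fix a symbolwise channel and a sequence $d=o(n)$. Suppose that the law of $(\tilde Y,\tilde Y')$ given $X=x$ is at most $2^dW(y|x)W(y'|x)$ for all $x,y,y'$. Then
\[
|I(\tilde Y;\tilde Y')-I(Y;Y')|\le e_n,
\]
where $e_n=o(n)$ depends only on $n$, $d$ and the channel.
\end{lemma}
\begin{proof}
Given $x$, the pair $(Y,Y')$ is built from $n$ independent pairs of strings. Reweight their law by the conditional density of $(\tilde Y,\tilde Y')$ with respect to $(Y,Y')$. The new law generates $(\tilde Y,\tilde Y')$ and has divergence at most $d$ from the old one. Marton's inequality gives a coupling in which the number $k$ of differing pairs has mean at most $\sqrt{nd}=o(n)$.

Either of $Y,\tilde Y$ is obtained from the other by specifying $k$, a multiset of $k$ locations, and the old and new strings at each location. For a given $k$, there are at most $(cn/k)^k$ choices, where $c$ depends only on the channel. By concavity, both $H(Y|\tilde Y)$ and $H(\tilde Y|Y)$ are at most
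\[
\log(n+1)+(\E k)\log(cn/\E k)=o(n).
\]
The same holds for $Y'$ and $\tilde Y'$. Hence each term of $H(Y)+H(Y')-H(Y,Y')$ changes by $o(n)$.
\end{proof}

\begin{lemma}\label{lem:flat}
For a fixed symbolwise channel, some $A\subseteq C$ satisfies $|A|^22^{-I_A}\ge M^22^{-S(C)-O(\log n)}$.
\end{lemma}
\begin{proof}
Let $Q$ maximize $f$. Put $V=\lfloor n\log(1/Q(X))\rfloor$ if $Q(X)\ge1/(nM)$, and $V=*$ otherwise. Then $V$ takes $O(n^2)$ values. Writing $Q_v$ for the law of $X$ given $V=v$, we have
\[
f(Q)\le\sum_v\Pr(V=v)f(Q_v)+3H(V).
\]
The value $*$ has probability at most $1/n$ and contributes $O(1)$. Every other $Q_v$ is within total variation $1/n$ of the uniform law on its support. All alphabets have size $2^{O(n)}$, so by Fano's inequality, replacing $Q_v$ by this uniform law changes $f$ by $O(1)$. Take $A$ to be the best of these supports.
\end{proof}

\begin{lemma}\label{lem:S}
Fix a symbolwise channel and $\epsilon<1$. If $N\ge2$ and $\log N=o(n)$, then $T_\epsilon(C)\ge M^22^{-S(C)-o(n)}$.
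\end{lemma}
\begin{proof}
Take $A$ from Lemma~\ref{lem:flat}, and put $m=|A|$ and $P=P_A$. The claim is trivial if $m\le n$, so assume $m>n$. An algorithm for $C$ gives one for $A$ by simulating the other strands. Suppose it has budget $T$. Append one comparison inside each of its $m$ output clusters, and let $T'=T+m$. On success, every strand now has a positive comparison. Call the earliest one its \emph{first pair}. Define
\[
s(y,y')=\sum_{x\in A}P(x|y)P(x|y'),\qquad
i(y,y')=\log\frac{P(y,y')}{P(y)P(y')}=\log\big(m\,s(y,y')\big).
\]

\emph{Step 1: first pairs have small values of $s$.} Let $i_x$ be the maximum of $i$ over pairs of reads of $x$. For $X$ uniform on $A$, let $(\tilde Y,\tilde Y')$ be a pair attaining $i_X$, and let $\tilde P$ be its law. Lemma~\ref{lem:stable} applies with $2^d=N^2$, and so
\begin{align*}
\E i_X&=I(\tilde Y;\tilde Y')-D(\tilde P\|P_{YY'})+D(\tilde P_Y\|P_Y)+D(\tilde P_{Y'}\|P_{Y'})\\
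&\le I_A+e_n+4\log N .
\end{align*}
The negative part of $i_X$ has mean at most that of $i(Y,Y')$. This is at most $1$, since $r\log(1/r)\le1$ on $(0,1]$. The variables $\max\{i_x,0\}$ are independent and lie in $[0,\log m]$. By Chebyshev's inequality, there is $I'=I_A+o(n)$ such that $\sum_xi_x\le mI'$ with probability $1-o(1)$.

Let $\mathcal E$ be the event that all $m$ strands have first pairs and that the product of $s$ over these pairs is at most $(2^{I'}/m)^m$. We have shown that $\Pr(\text{success})\le\Pr(\mathcal E)+o(1)$.

\emph{Step 2: independent origins.} Consider the \emph{free model}, in which the $mN$ reads choose their origins independently and uniformly from $A$. Extend the algorithm arbitrarily to this model, with the same budget. The true model is the free model conditioned on every origin occurring $N$ times. That event has probability
\[
\frac{(mN)!}{(N!)^m\,m^{mN}}\ge(e\sqrt N)^{-m}.
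\]

\emph{Step 3: counting in the free model.} Fix the coins and all noisy addresses $y_j$. The origins are then independent, with laws $P(\cdot|y_j)$. Fix a set $B$ of $2m$ reads and times $t_1<\dots<t_m$, and condition on the origins outside $B$. Consider the outcomes in $\mathcal E$ whose first pairs occur at these times and cover $B$. Let $x_k$ be the origin of the $k$th first pair.

Among these outcomes, $x_1,\dots,x_{k-1}$ determine the pair compared at time $t_k$. To see this, follow the run in time order. The answers at the times $t_j$ are positive. At any other time, the answer is positive exactly when both reads belong to one strand whose first pair has already occurred. All reads of such a strand are known: they are its first pair and the reads outside $B$ with the same origin.

Write $(z_k,z'_k)$ for the noisy addresses of the $k$th first pair. The outcome with origins $x_1,\dots,x_m$ has conditional probability
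\[
\prod_{k=1}^mP(x_k|z_k)P(x_k|z'_k)\le\Big(\frac{2^{I'}}m\Big)^m\prod_{k=1}^m\frac{P(x_k|z_k)P(x_k|z_k')}{s(z_k,z'_k)} .
\]
Summing the last product over $x_m$, then $x_{m-1}$, and so on, gives at most $1$. Now sum over $B$ and the times, and apply Step~2. In the true model,
\[
\Pr(\mathcal E)\le(e\sqrt N)^m\binom{mN}{2m}\binom{T'}m\Big(\frac{2^{I'}}m\Big)^m
\le\Big(\frac{e^4N^{5/2}\,T'\,2^{I'}}{4m^2}\Big)^m .
\]
This is at most $2^{-m}$ if $T'\le m^22^{-I'}/(30N^{5/2})$. The choice of $A$ completes the proof.
\end{proof}

\section{The Link-and-Attach Algorithm}\label{sec:alg}
The algorithm alternates two steps. A \emph{link} step compares reads with each other in order to form large clusters. An \emph{attach} step uses each large cluster to guess its address, and then searches for its missing reads. In this section and the next, the channel is a fixed symbolwise channel and
\begin{equation}\label{eq:regime}
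n\to\infty,\qquad M\to\infty,\qquad N\to\infty,\qquad\log N=o(n).
\end{equation}

\begin{definition}
A sequence of codes is \textbf{locatable} if there are maps $\Lambda$, from multisets of noisy addresses to subsets of $C$ of size at most $\ell=2^{o(n)}$, with the following property for large $n$. For each $x\in C$, with probability at least $1-1/M$, we have $x\in\Lambda(B)$ for every collection $B$ of more than $N/2$ of the reads of $x$.
\end{definition}

\begin{lemma}\label{lem:loc}
Over a DMC with distinct rows, every sequence of codes is locatable. Over any symbolwise channel, codes whose maximal decoding error from one read is at most $2^{-cn}$, for a fixed $c>0$, are locatable.
\end{lemma}
\begin{proof}
For the DMC, let $z=\max_{s\ne s'}\sum_y\sqrt{w(y|s)w(y|s')}<1$ and $\rho=\min\{n,N\}^{-1/2}$. Let $\Lambda(B)$ consist of the codewords within Hamming distance $\rho n$ of a maximum-likelihood estimate from $B$. There are $2^{o(n)}$ of them. By the Bhattacharyya bound and a union bound over collections and competing words, the failure probability is at most $2^Nq^nz^{\rho nN/2}$. This is eventually below $q^{-n}\le1/M$, since $\rho nN/(n+N)\to\infty$.

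In the second case, let $\Lambda(B)$ list the decodings of the individual reads in $B$. The list has size at most $N$, and the failure probability is at most $2^N2^{-cnN/2}\le1/M$ for large $n$.
\end{proof}

The next lemma supplies the rule for the attach step. It is the Chernoff bound for a likelihood-ratio test.

\begin{lemma}\label{lem:attach}
Let $(U,V)$ have law $P$. For all distributions $a,b$ and all $\delta>0$, there is a set $E$ with
\[
P(E^c)\le\delta,\qquad(a\times b)(E)\le\delta^{-2}2^{-J(U;V)}.
\]
\end{lemma}
\begin{proof}
Let $\lambda=\delta^32^{J(U;V)}$ and $E=\{P>\lambda ab\}$. Outside $E$ we have $P\le\lambda^{1/3}P^{2/3}(ab)^{1/3}$. On $E$ we have $ab\le\lambda^{-2/3}P^{2/3}(ab)^{1/3}$. Sum both inequalities and use \eqref{eq:J}.
\end{proof}

For the link step, put $\eta\triangleq N^{-2}M^{-3/N}$. By \eqref{eq:regime}, $\log(1/\eta)=o(n)$.

\begin{lemma}\label{lem:link}
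There is $\gamma=o(n)$ with the following property. For every nonempty $A\subseteq C$ and every distribution $b$ on noisy addresses, there is a symmetric set $E$ of pairs such that
\[
(b\times b)(E)\le(M/|A|)^22^{-S(C)+\gamma},
\]
and $\Pr((Y,Y')\notin E\mid X=x)\le\eta$ for at least half of the addresses $x\in A$.
\end{lemma}
\begin{proof}
Take $e_n$ from Lemma~\ref{lem:stable} with $d=\log(1/\eta)$. Set
\[
\gamma=4+d+e_n,\qquad\lambda=(|A|/M)^22^{S(C)-\gamma},\qquad E=\{(y,y'):P_A(y,y')>\lambda b(y)b(y')\}.
\]
Then $(b\times b)(E)\le1/\lambda$, as required.

Let $B$ be the set of $x\in A$ for which $\Pr((Y,Y')\notin E\mid X=x)>\eta$, and suppose that $|B|>|A|/2$. Draw $X$ uniformly from $B$. Given $X$, draw two noisy addresses $(\tilde Y,\tilde Y')$ conditioned to lie outside $E$. Their law $\tilde P$ is supported on $E^c$, where it satisfies $\tilde P\le(2/\eta)P_A\le(2\lambda/\eta)\,b\times b$. Hence
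\[
I(\tilde Y;\tilde Y')\le D(\tilde P\|b\times b)\le\log\lambda+d+1.
\]
But Lemma~\ref{lem:stable} and \eqref{eq:IA} give
\[
I(\tilde Y;\tilde Y')\ge I_B-e_n\ge S(C)-2\log(M/|A|)-2-e_n=\log\lambda+d+2,
\]
a contradiction.
\end{proof}

A \emph{cluster} is a connected component of the graph of positive answers. As in peeling~\cite{KVY,SBKY}, a cluster of size $N$ is set aside. The remaining reads, and their strands, are \emph{active}. An active cluster with more than $N/2$ reads is an \emph{anchor}. To compare a read with an anchor is to compare it with any one of the anchor's reads. Each step selects its pairs from the state at the start of the step, and skips pairs that are already connected.

The \emph{read profile} is the distribution on $y$ proportional to the expected number of active reads with noisy address $y$. The \emph{anchor profile} is the distribution on $x$ proportional to the expected number of anchors $B$ with $x\in\Lambda(B)$. A profile is arbitrary if all these expectations vanish. The expectations are unconditional, so the profiles and all the sets in Algorithm~\ref{alg} are fixed recursively before any read is seen.

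\begin{algorithm}[h]
\caption{Link-and-Attach Algorithm}\label{alg}
\begin{algorithmic}[1]
\State $A_1\gets C$ and $\tau\gets\lfloor\log M\rfloor+1$
\For{$t=1,\dots,\tau$}
\State $m_t\gets|A_t|$
\State Take $E_t$ from Lemma~\ref{lem:link}, for $A_t$ and the current read profile
\State \textbf{Link:} compare all pairs of active reads whose noisy addresses form a pair in $E_t$
\State Take $E'_t$ from Lemma~\ref{lem:attach}, for $P_C(x,y)$, the current anchor and read profiles, and $\delta=m_t/(MN)$
\State \textbf{Attach:} compare each anchor $B$ with each active read $y$ such that $(x,y)\in E_t'$ for some $x\in\Lambda(B)$
\State Choose $A_{t+1}\subseteq A_t$ of size $\lfloor m_t/2\rfloor$ containing all $x\in A_t$ with $\Pr((Y,Y')\notin E_t\mid X=x)>\eta$
\EndFor
\State Compare all remaining pairs of active reads and \Return the clusters
\end{algorithmic}
\end{algorithm}

Because of its last line, the algorithm always returns the true partitioning.

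\section{Analysis of the Link-and-Attach Algorithm}\label{sec:analysis}
Every positive answer merges two clusters, so there are fewer than $MN$ positive answers in all. Positive answers occur only within a strand, and the rules are fixed in advance. Hence the clusters of a strand depend only on its own noisy addresses, and different strands evolve independently.

Let $\mu$ be the expected number of active strands at the start of a step, and let $a$ and $b$ be the anchor and read profiles. An active strand has $N$ active reads and at most one anchor. Summing over pairs of distinct strands and using independence, the expected number of negative answers is at most
\begin{equation}\label{eq:cost}
N^2\mu^2(b\times b)(E_t)\ \text{ in a link step},\qquad
\ell N\mu^2(a\times b)(E_t')\ \text{ in an attach step}.
\end{equation}
The next lemma shows that $\mu$ decreases geometrically. Let $\mu_t$ be its value after $t-1$ rounds.

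\begin{lemma}\label{lem:mu}
For locatable codes and large $n$, we have $\mu_t\le12m_t$ for $t\le\tau$, and $\mu_{\tau+1}\le4$.
\end{lemma}
\begin{proof}
Fix $x\notin A_{t+1}$, and let $j\le t$ be the round with $x\in A_j\setminus A_{j+1}$. Join two reads of $x$ if their noisy addresses form a pair in $E_j$. Suppose no component of this graph has more than $N/2$ reads. List the reads component by component, and pair the $k$th with the $(k+\lceil N/2\rceil)$th. This gives $\lfloor N/2\rfloor$ disjoint pairs outside $E_j$. Disjoint pairs are independent, so by a union bound this event has probability at most $(N^2\eta)^{\lfloor N/2\rfloor}\le1/M$.

Therefore, except with probability $2/M$, the strand $x$ is either complete or has an anchor whose list contains $x$ when the attach step of round $t$ begins. In that case it remains active only if one of its reads $y$ has $(x,y)\notin E'_t$. Over all strands, the expected number of such reads is at most $MN\delta=m_t$. Thus
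\[
\mu_{t+1}\le\lfloor m_t/2\rfloor+2+m_t\le4m_t .
\]
It remains to note that $\mu_1=m_1$, that $m_t\le3m_{t+1}$ for $t<\tau$, and that $m_\tau=1$.
\end{proof}

We can now answer Problem~\ref{p1}.

\begin{theorem}\label{thm:main}
Fix a symbolwise channel and $0\le\epsilon<1$, and assume \eqref{eq:regime}. Every locatable sequence of codes satisfies
\[
T_\epsilon(C)=M^2\,2^{-\min\{J(C),\,S(C)\}+o(n)} .
\]
In particular, this holds for every sequence of codes over a DMC with distinct rows. The upper bound is attained with zero error. The lower bound needs neither locatability nor $N\to\infty$.
\end{theorem}
\begin{proof}
Lemmas~\ref{lem:J} and~\ref{lem:S} give the lower bound. By \eqref{eq:cost} and Lemmas~\ref{lem:attach}--\ref{lem:mu}, the expected number of negative answers in each round of Algorithm~\ref{alg} is at most
\[
144N^2M^22^{-S(C)+\gamma}+144\,\ell N^3M^22^{-J(C)} .
\]
There are $O(n)$ rounds. The last line adds at most $16N^2$ negative answers on average, and there are fewer than $MN$ positive answers. Since $J(C)\le\log M$, these terms and the term $M$ in $T_\epsilon$ are absorbed in the stated bound.
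\end{proof}

\section{Uncoded Addresses}\label{sec:uncoded}
We now take $C=\Sigma^n$. The next lemma reduces both measures to a single letter.

\begin{lemma}\label{lem:add}
Over a DMC, $J(C_1\times C_2)=J(C_1)+J(C_2)$ and $S(C_1\times C_2)=S(C_1)+S(C_2)$.
\end{lemma}
\begin{proof}
The first identity is the additivity of \eqref{eq:J}. For the second, write $f=2H(X)-2H(Y)+H(Y,Y')$. For any law of $X=(X_1,X_2)$,
\begin{align*}
H(X)&\le H(X_1)+H(X_2|Y_1),\\
H(Y)&=H(Y_1)+H(Y_2|Y_1),\\
H(Y,Y')&\le H(Y_1,Y_1')+H(Y_2,Y_2'|Y_1).
\end{align*}
The first line uses $H(X_2|X_1)=H(X_2|X_1,Y_1)$. Given $Y_1$, the pair $(Y_2,Y_2')$ still consists of two independent reads of $X_2$. Hence $f(Q)\le f(Q_{X_1})+\E f(Q_{X_2|Y_1})$, with equality for product laws. So $\max f$ is additive.
\end{proof}

Call a DMC \emph{symmetric} if it is invariant under a group of simultaneous input and output permutations that is transitive on the inputs. For such a channel, let $R^*=\Gamma(w)$, and let $I_2$ be the mutual information between two independent reads of one uniform symbol.

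\begin{theorem}\label{thm:uncoded}
Fix a DMC with distinct rows and $0\le\epsilon<1$, and assume \eqref{eq:regime}. Then
\[
T_\epsilon(\Sigma^n)=M^2\,2^{-n\min\{J(\Sigma),\,S(\Sigma)\}+o(n)} .
\]
If the channel is symmetric, then $J(\Sigma)=R^*$ and $S(\Sigma)=I_2$.
\end{theorem}
\begin{proof}
The formula follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:add}. Now suppose the channel is symmetric. The second expression in \eqref{eq:f} is concave in $Q$. Averaging over the group shows that the uniform law maximizes it, so $S(\Sigma)=I_2$.

The sum in \eqref{eq:J} is jointly concave in $(a,b)$, and the sum in \eqref{eq:G} is convex in $\pi$. So uniform $a$ and uniform $\pi$ are optimal as well. By H\"older's inequality, for any nonnegative function $c$,
\begin{equation}\label{eq:holder}
\max_b\sum_yc(y)b(y)^{1/3}=\Big(\sum_yc(y)^{3/2}\Big)^{2/3}.
\end{equation}
Taking $c(y)=\frac1q\sum_sw(y|s)^{2/3}$ gives $J(\Sigma)=R^*$.
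\end{proof}

\begin{corollary}\label{cor:binary}
Assume \eqref{eq:regime}, and let $C=\{0,1\}^n$. Over $\mathsf{BEC}(p)$ with $0<p<1$,
\[
T_\epsilon(C)=M^{1+2p-p^2+o(1)} .
\]
Over $\mathsf{BSC}(p)$ with $0<p<1/2$, writing $h$ for the binary entropy function,
\[
T_\epsilon(C)=M^{1+\max\{3\log(p^{2/3}+(1-p)^{2/3}),\ h(2p(1-p))\}+o(1)} .
\]
\end{corollary}
\begin{proof}
For the BSC, $R^*=1-3\log(p^{2/3}+(1-p)^{2/3})$ and $I_2=1-h(2p(1-p))$.

For the BEC, put $t=1-p$. Then $I_2=t^2$ and $R^*=-2\log(p+t/\sqrt2)$. The weights $c_k=2^{-k}/(k\ln2)$, $k\ge1$, sum to $1$ and have mean $1/\ln2<2$. Two applications of Jensen's inequality give
\begin{equation}\label{eq:bec}
R^*\ge-\log\frac{1+p}2=\sum_{k\ge1}c_kt^k\ge t^{1/\ln2}>t^2=I_2 .
\end{equation}
Both formulas now follow from Theorem~\ref{thm:uncoded}.
\end{proof}

Thus the optimal fraction for erasures is $\kappa=2^{-n(1-p)^2+o(n)}$. It is exponentially smaller than the bound $((1+2p-p^2)/2)^n$ of~\cite{SBKY}, because $2^{-v}<1-v/2$ for $0<v<1$. By \eqref{eq:bec}, the bound $((1+p)/2)^n$, obtained there for exponentially large $N$, cannot be reached with subexponential $N$.

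Both terms of Theorem~\ref{thm:main} are needed. For the BSC, the two entries of the maximum are about $0.169$ and $0.140$ at $p=0.01$, and about $0.596$ and $0.680$ at $p=0.1$.

\section{Coded Addresses and the Cutoff Rate}\label{sec:coded}
We turn to Problem~\ref{p2}. Well-chosen addresses admit a simpler algorithm, which works for every channel and every $N\ge2$. Through Theorem~\ref{thm:oneshot}, we allow several strands to share an address, and treat them as distinct inputs with equal rows of $W$. This does not change $\Gamma(W)$.

\begin{lemma}\label{lem:pair}
For every finite channel, every code and every $N\ge2$, we have $T_0(C)=O(N^4M^22^{-J(Y;Y')}\log M)$, where $X$ is uniform on $C$ and the implied constant is absolute.
\end{lemma}
\begin{proof}
Run $\lceil\log M\rceil$ link steps. In step $t$, take $E$ from Lemma~\ref{lem:attach} for the pair $(Y,Y')$, with $\delta=2^{-t}/N$ and with $a=b$ equal to the read profile. Compare the active pairs that lie in $E$ in either order.

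A strand stays active only if its first read and one of its other reads form a pair outside $E$. So at most $M2^{-t}$ strands are active on average after step $t$. As in \eqref{eq:cost}, step $t$ has at most
\[
(NM2^{1-t})^2\cdot N^24^t\,2^{-J(Y;Y')}=4N^4M^22^{-J(Y;Y')}
\]
negative answers on average. Comparing all remaining active pairs adds at most $N^2$ more. Finally, there are fewer than $MN$ positive answers, and $J(Y;Y')\le I(Y;Y')\le\log M$.
\end{proof}

Put $v_x(y)=W(y|x)^{2/3}$, and for $x\in C$ define
\[
g_x\triangleq\sum_yv_x(y)\Big(\sum_{x'\in C\setminus\{x\}}v_{x'}(y)\Big)^{1/2}.
\]
This is Gallager's bound~\cite{Gallager} on the maximum-likelihood error probability of $x$: whenever another codeword is at least as likely as $x$, the summand is at least $W(y|x)$. The next lemma shows that it also controls $J$.

\begin{lemma}\label{lem:gal}
With $G=1+\max_xg_x$ and $X$ uniform on $C$,
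\[
2^{-J(X;Y)}\le G^2/M,\qquad2^{-J(Y;Y')}\le G^4/M .
\]
Moreover, for every $M\ge1$ there are $M$ addresses, possibly repeated, with $\max_xg_x\le3\sqrt{M2^{-\Gamma(W)}}$.
\end{lemma}
\begin{proof}
Let $v(y)=\sum_{x\in C}v_x(y)$. Subadditivity of the square root gives $\sum_yv_x(y)v(y)^{1/2}\le G$. For a distribution $b$, let $\phi_b(x)=\sum_yv_x(y)b(y)^{1/3}$. H\"older's inequality gives
\[
\phi_b(x)^3\le G^2\sum_{y:\,v(y)>0}\frac{v_x(y)}{v(y)}\,b(y),\qquad\text{so}\qquad\sum_x\phi_b(x)^3\le G^2 .
\]
For $(X,Y)$, the sum in \eqref{eq:J} equals $M^{-2/3}\sum_xa(x)^{1/3}\phi_b(x)$. For $(Y,Y')$, it is at most $M^{-2/3}\sum_x\phi_a(x)\phi_b(x)$, by subadditivity of $r\mapsto r^{2/3}$. H\"older's inequality with exponents $(3,3,3)$ bounds these by $M^{-1/3}G^{2/3}$ and $M^{-1/3}G^{4/3}$, respectively.

For the last claim, draw $2M$ words independently from an optimal $\pi$ in \eqref{eq:G}. Jensen's inequality gives $\E g_x\le\sqrt{2M2^{-\Gamma(W)}}$. Fix a draw in which the average of $g_x$ is at most this value, and keep the better half. Each kept word has $g_x$ at most twice the average, and deleting words only decreases $g_x$.
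\end{proof}

\begin{theorem}\label{thm:oneshot}
Let $W$ be any finite channel, let $N\ge2$, and let $0\le\epsilon<1$. Let $T^*$ be the minimum of $T_\epsilon$ over all assignments of addresses to $M$ strands, with repetitions allowed. There are absolute constants $c,c'>0$ such that, when $M$ exceeds a constant depending only on $\epsilon$,
\[
\frac{c(1-\epsilon)}{\log^3M}\ \le\ \frac{T^*}{M+M^22^{-\Gamma(W)}}\ \le\ c'N^4\log M .
\]
If $M\le2^{\Gamma(W)}/10$, the upper bound is attained with distinct addresses.
\end{theorem}
\begin{proof}
Taking $a$ uniform in \eqref{eq:J} and using \eqref{eq:holder} shows that $J(C)\le\Gamma(W)$ for every assignment. Lemma~\ref{lem:J} and $T_\epsilon\ge M$ give the lower bound.

For the upper bound, take $M_0=\min\{M,\lfloor2^{\Gamma(W)}\rfloor\}$ addresses from Lemma~\ref{lem:gal}. They have $G\le4$, so $2^{-J(Y;Y')}\le256/M_0$. Spread them as evenly as possible over the $M$ strands. The law of $(Y,Y')$ grows pointwise by a factor of at most $2$, so $2^{-J(Y;Y')}$ grows by a factor of at most $4$. Now apply Lemma~\ref{lem:pair}.

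If $M\le2^{\Gamma(W)}/10$, then $M_0=M$ and every $g_x<1$. The addresses are then distinct, since a repeated address has $g_x\ge1$.
\end{proof}

From here on, addresses are distinct. For a symbolwise channel, let $W_n$ be the channel on words of length $n$. The channel $W_{n+n'}$ is obtained from $W_n\times W_{n'}$ by merging outputs. By Minkowski's inequality, merging outputs cannot decrease the sum in \eqref{eq:G}. Hence $\Gamma(W_n)$ is subadditive, and we may define
\[
R^*\triangleq\lim_{n\to\infty}\frac{\Gamma(W_n)}n=\inf_n\frac{\Gamma(W_n)}n .
\]
For a DMC this equals $\Gamma(w)$. The next corollary shows that $R^*$ is the computational cutoff rate.

\begin{corollary}\label{cor:cutoff}
Fix a symbolwise channel, $0\le\epsilon<1$ and $0<R\le\log q$. Let $M=\lceil2^{nR}\rceil$ and $2\le N\le2^{o(n)}$.
\begin{enumerate}
\item If $R>R^*$, every code satisfies $T_\epsilon(C)\ge M\,2^{n(R-R^*)-o(n)}$.
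\item If $R<R^*$, there are codes with $T_0(C)=O(N^4M\log M)$. If also $N>4R/(R^*-R)$, the same comparisons identify the true permutation with probability $1-o(1)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:oneshot} gives both bounds on the number of comparisons. For $R<R^*$, its codes have $g\triangleq\max_xg_x=O(2^{-n(R^*-R)/2})$. Decode each read by maximum likelihood, and label each cluster by majority vote. Some label is wrong with probability at most $M2^Ng^{N/2}$, which tends to zero under the stated condition on $N$.
\end{proof}

Finally, we consider the cost above the cutoff rate. For $0<R\le\log q$, let $K(R)$ be the supremum of $\limsup\frac1n\log(M^2/T_\epsilon(C))$ over code sequences whose rate tends to $R$. Thus the best fraction of pairs to compare is about $2^{-nK(R)}$.

\begin{theorem}\label{thm:trade}
Fix $0\le\epsilon<1$ and a symmetric DMC with distinct rows and capacity $\Cp<\log q$, and assume \eqref{eq:regime}. Let $\Phi$ be the affine function with $\Phi(\Cp)=\Cp$ and $\Phi(\log q)=I_2$. Then
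\[
\min\{R,R^*,\Phi(R)\}\le K(R)\le\min\{R,R^*\}.
\]
In particular, $K(R)=\min\{R,R^*\}$ for all $R\le\Cp$, and for all $R\le\log q$ if $R^*\le I_2$. For $\mathsf{BEC}(p)$, the lower bound is tight at every rate:
\[
K(R)=\min\Big\{R,\ -2\log\Big(p+\frac{1-p}{\sqrt2}\Big),\ (1-p)(2-p-R)\Big\}.
\]
\end{theorem}
\begin{proof}
Theorem~\ref{thm:oneshot} gives the upper bound.

For the lower bound, first let $r<\Cp$ and $M=\lceil2^{nr}\rceil$, and draw $2M$ uniform words. The uniform input achieves capacity, so each word has expected decoding error $o(1)$. It is also optimal in \eqref{eq:G}, so $\E g_x\le\sqrt{2M2^{-nR^*}}$. By Markov's inequality, some draw contains $M$ words for which both quantities are at most four times their means. Keep these words. Their maximal error is $o(1)$, so they are distinct.

For this code, Lemma~\ref{lem:gal} gives $J(C)\ge n\min\{r,R^*\}-O(1)$. Fano's inequality gives $H(X|Y)=o(n)$ uniformly over laws $Q$ on the code. Hence $f(Q)\le\log M+o(n)$ by \eqref{eq:f}, and $S(C)\ge nr-o(n)$. Theorem~\ref{thm:main} now proves the lower bound for $R=r<\Cp$.

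For $R\ge\Cp$, write $R=\theta\log q+(1-\theta)r$ with $r<\Cp$. Take the product of $\Sigma^{\lfloor\theta n\rfloor}$ with a rate-$r$ code as above on the remaining coordinates. By Lemma~\ref{lem:add},
\[
\tfrac1nJ(C)\ge\theta R^*+(1-\theta)\min\{r,R^*\}-o(1),\qquad
\tfrac1nS(C)\ge\theta I_2+(1-\theta)r-o(1).
\]
As $r\uparrow\Cp$, these bounds tend to $R^*$ and $\Phi(R)$, so Theorem~\ref{thm:main} gives the lower bound. The two special cases follow because $I_2\le\Cp$ and $R^*\le\Cp$.

For the BEC, $\Phi(R)=(1-p)(2-p-R)$, and it remains to prove $K(R)\le\Phi(R)$. Let $X$ be uniform on any code. Let $B$ contain each coordinate independently with probability $t$, and put $F(t)=\E_BH(X_B)$. Then $F(t)\le tn$ and $F(1)=\log M$. The function $F$ is concave, since
\[
F''(t)=-\sum_{j\ne k}\E_B\,I(X_j;X_k\mid X_{B\setminus\{j,k\}})\le0 .
\]
As $1-p^2=p(1-p)+(1-p)\cdot1$, concavity gives $F(1-p^2)\ge pF(1-p)+(1-p)\log M$. One read reveals each coordinate with probability $1-p$, and two reads reveal it with probability $1-p^2$. By \eqref{eq:IA},
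\[
S(C)\le I_C=2F(1-p)-F(1-p^2)\le(2-p)(1-p)n-(1-p)\log M .
\]
Lemma~\ref{lem:S} completes the proof.
\end{proof}

As an example, take four nucleotides and uniform substitutions with total probability $0.01$. In bits per nucleotide, $R^*\approx1.747$, $I_2\approx1.828$ and $\Cp\approx1.903$. Hence $K(R)=\min\{R,R^*\}$ at every rate. Uncoded addresses need about $M^{1.127}$ comparisons, and the threshold for $M^{1+o(1)}$ comparisons is reached with addresses that are about $14.5\%$ longer.

Three cases remain open. We have not determined $K(R)$ for general symmetric channels when $\Phi(R)<R^*$. We have not shown that uncoded addresses are locatable under deletions, so there only the lower bound of Theorem~\ref{thm:main} is established. Lastly, our algorithms recognize a complete cluster by its size, and the exponents may change if the number of reads per strand is random.

\end{document}
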